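# Why Negative Bias Can Hide Half of a Treatment Effect and When It Can Reverse It

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical trials and A/B tests are run to compare alternatives. When the data are collected adaptively, sample means are negatively biased, and the better alternative can have the larger bias. In this paper, we ask how much of the difference between two alternatives this can erase. We consider Gaussian data with a common variance, collected by a procedure that satisfies the *Exploit* and *IIO* conditions of Nie, Tian, Taylor and Zou and ignores both the labels of the alternatives and the origin of the measurement scale. We prove that the expected sample means are always in the correct order. With two alternatives, at least half of the true difference survives at every horizon. The same holds in the long run for Greedy and lil' UCB with any number of alternatives. The constant one half is optimal. We also show that the guarantee can fail outside this class: two-armed Thompson Sampling with a common Gaussian prior can make the worse alternative look better on average.

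## 1 INTRODUCTION

The main output of most experiments is a difference. A trial reports how much better a drug did than the control, and an online test reports the lift of one design over another. If the experiment steers its samples toward the alternatives that look promising, both averages in this difference are distorted.

Nie et al. (2018) identified the direction of the distortion. Under two conditions, *Exploit* and *Independence of Irrelevant Options (IIO)*, each sample mean underestimates its true mean in expectation. They also observed that the best alternative need not be the least biased. Their theorem therefore leaves the comparison undetermined: the biases might cancel, shrink the difference, or change its sign. Bounds on the size of each bias do not settle the question, because the true difference may be smaller than either bias.

**Our contributions.** We study how far the negative bias theorem extends from single means to comparisons. For Gaussian data and procedures that are also symmetric and shift invariant (Sec. 2), we prove that the bias never reverses the order of two means. This holds for any number of alternatives and any horizon. We prove that at least half of the difference is retained in three settings:

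- for two alternatives, at every horizon;
- for any number of alternatives and every horizon, on average over Gaussian effect sizes;
- for index rules with any number of alternatives, as the horizon grows.

We construct examples showing that one half cannot be improved in any of the three. One example is plain Greedy with a warm-up (Sec. 3). We then show that the order can be reversed if shift invariance, IIO or Gaussian noise is dropped. The first of these counterexamples is Thompson Sampling (Sec. 4). The proofs are in the Appendix.

**Related works.** Shin et al. (2019a, 2020) extended the sign result of Nie et al. (2018) to adaptive stopping, choosing and conditioning. Bowden and Trippa (2017) expressed the bias as a covariance. Shin et al. (2019b) bounded its size in general, and Neel and Roth (2018) bounded it for differentially private procedures. Wang et al. (2026) found its leading term for stable index algorithms, at a fixed instance as the horizon grows. These results control the bias of one alternative at a time. Our bounds are proportional to the true difference, so they remain informative however small it is. We know of no earlier bound of this kind.

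The closest classical results are in sequential analysis. Bather (1988) studied monotonicity of a stopped sample mean in the true mean of a single population. Robbins and Siegmund (1974) reduced shift invariant allocation between two normal populations to a Brownian motion. The two-arm case of Theorem 1(a) below can be deduced from their reduction, but the reduction alone gives neither the constant nor the result for more arms. That adaptive sampling penalizes noisier alternatives is known as the hot stove effect (Denrell and March, 2001). We exclude that effect by giving all alternatives the same noise.

Our proofs borrow three known devices. These are the telescoping formula for a stopped mean (Starr and Woodroofe, 1968), the coupling in the proof of Nie et al. (2018), and the description of index rules by running minima, familiar from Gittins index theory (Weber, 1992).

## 2 NEGATIVE BIAS PRESERVES THE ORDER OF THE MEANS

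**Model of adaptive data collection.** There are $K\ge2$ arms and a fixed number $T\ge K$ of rounds. Arm $k$ yields independent $\mathcal N(\mu_k,1)$ samples; any other common variance reduces to this by rescaling. Each arm is first sampled once. In every later round, arm $k$ is selected with probability $\pi_k(\Lambda)$, using fresh randomness. Here $\Lambda=(\Lambda^{(1)},\dots,\Lambda^{(K)})$ lists the samples seen so far from each arm.

Let $N_k$ and $\overline X^{(k)}_T$ be the final sample size and sample mean of arm $k$, and put
$$m_k(\mu)=\mathbb E\big[\overline X^{(k)}_T\big].$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $x_+=\max(x,0)$, and $x_+^2=(x_+)^2$.

**Definition 1 (Exploit and IIO; Nie et al., 2018).** A procedure satisfies *Exploit* if $\pi_k$ does not decrease when $\Lambda^{(k)}$ is replaced by a list of the same length whose mean is at least as large. It satisfies *IIO* if, given that arm $k$ is not selected, the law of the selected arm does not depend on $\Lambda^{(k)}$.

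Nie et al. state Exploit for each random seed, which implies the version above.

**Definition 2 (Symmetry and shift invariance).** A procedure is *symmetric* if permuting the lists $\Lambda^{(k)}$ permutes the probabilities $\pi_k$ in the same way. It is *shift invariant* if adding one constant to all observations leaves every $\pi_k$ unchanged.

**Example.** An *index rule* has a warm-up length $n_0\ge1$ and a bonus function $u\ge0$, neither depending on $T$. While some arms have fewer than $n_0$ samples, it picks one of them uniformly. Afterwards it picks an arm maximizing
$$\text{sample mean}+u(\text{sample size}),$$
breaking ties uniformly. Greedy is the case $u=0$, and the sampling rule of lil' UCB (Jamieson et al., 2014) is another.

Index rules have all four properties. So do their versions with Gumbel noise of a fixed scale added to the indices. When $K=2$, IIO is vacuous, and $\epsilon$-Greedy, UCB1 and flat-prior Thompson Sampling also qualify. We make no claim about these last three when $K\ge3$.

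**Estimating a difference.** Our main result is a lower bound on the expected observed effect.

**Theorem 1.** *Suppose the procedure satisfies Exploit and IIO and is symmetric and shift invariant. The following hold for every $T$.*

*(a) For every $K$, $\mu_i>\mu_j$ implies $m_i(\mu)>m_j(\mu)$.*

*(b) If $K=2$ and $\mu_1\ge\mu_2$, then*
$$\mathbb E\big[\overline X^{(1)}_T-\overline X^{(2)}_T\big]\ \ge\ \tfrac12(\mu_1-\mu_2).$$

*(c) For every $K$, if the true means are drawn independently from one normal distribution, then for $i\ne j$,*
$$\operatorname{Cov}\big(\overline X^{(i)}_T-\overline X^{(j)}_T,\ \mu_i-\mu_j\big)\ \ge\ \tfrac12\operatorname{Var}(\mu_i-\mu_j).$$

Part (c) says that, across a population of experiments, the regression of the observed effect on the true effect has slope at least one half.

All three parts follow from a limit on how much an arm's competitors can raise its expected sample mean. Write $\partial_j=\partial/\partial\mu_j$ and
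$$Z^{(k)}=\sqrt{N_k}\,\big(\overline X^{(k)}_T-\mu_k\big),\qquad e_k(\mu)=\mathbb E\big[(Z^{(k)})_+^2\big].$$

**Proposition 1.** *Suppose the procedure satisfies Exploit and IIO and is shift invariant. Then each $m_k$ is smooth with bounded first derivatives. At every $\mu$ we have $e_k>0$ and*
$$\sum_{j=1}^K\partial_jm_k=1,\qquad \sum_{j\ne k}(\partial_jm_k)_+\le\frac12-e_k,\qquad \sum_{k=1}^Ke_k\ge\frac12. \tag{1}$$

*Intuition behind the proof.* Improving a competitor makes the procedure abandon arm $k$ sooner. This raises the expected sample mean of $k$ only through histories that are cut off while they are above $\mu_k$.

We charge these gains to the squared positive part of arm $k$'s running $z$-statistic. This quantity has expectation $1/2$ after one sample. Under Exploit, its expectation falls at each further sample by at least the corresponding gain. Thus all competitors together have a budget of $1/2$, less the part $e_k$ that remains at the end. Shift invariance gives the remaining weight, which is at least $1/2+e_k$, to the arm's own mean.

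Finally, the arms cannot all exhaust their budgets, because the sum of all $T$ errors is exactly normal however the samples are allocated. $\square$

## 3 QUANTITATIVE CHARACTERIZATION OF THE HIDDEN EFFECT

**Many arms in the long run.** Under Greedy and lil' UCB an arm can be abandoned forever, so its bias need not vanish as $T$ grows. The factor one half holds for this persistent bias at every instance.

**Theorem 2.** *For every index rule, every $K$ and every $\mu$ with $\mu_i\ge\mu_j$,*
$$\lim_{T\to\infty}\mathbb E\big[\overline X^{(i)}_T-\overline X^{(j)}_T\big]\ \ge\ \tfrac12(\mu_i-\mu_j).$$

**Analytic examples that hide half of the effect.** Fix integers $r>n$ and consider the following two-arm procedure.

1. While an arm has fewer than $n$ samples, select the arm with fewer samples.
2. Then, while both arms have fewer than $r$ samples, select the arm with more samples.
3. Then run Greedy.

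Ties are broken by a fair coin. The procedure has all four properties. It measures a randomly chosen arm precisely, and then samples the other arm for as long as that arm is ahead.

**Theorem 3.** *Let $\delta>0$ and $\Delta=\delta/\sqrt n$.*

*(a) For the procedure above with $\mu_1-\mu_2=\Delta$,*
$$\lim_{n\to\infty}\lim_{r\to\infty}\lim_{T\to\infty}\frac{m_1-m_2}{\Delta}=\Phi(\delta).$$

*(b) For Greedy with warm-up $n$, with $\mu_2=-\Delta$ and all other means zero,*
$$\lim_{n\to\infty}\lim_{K\to\infty}\lim_{T\to\infty}\frac{m_1-m_2}{\Delta}=\Phi(\delta)-\frac{\phi(0)-\phi(\delta)}{\delta}.$$

*Both limits tend to $1/2$ as $\delta\downarrow0$. The constant $1/2$ cannot be increased in Theorem 1(b), Theorem 1(c) or Theorem 2.*

The mechanism is easiest to see in part (b), where the crowd of arms sets a nearly fixed bar at zero. An arm whose mean is close to zero is below the bar after the warm-up about half of the time, and is then dropped. Otherwise it is sampled until its average falls to the bar. In that case its final average records the bar and no longer reflects its own mean.

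## 4 PROCEDURES THAT REVERSE THE ORDER

**Thompson Sampling.** Give two arms the same prior $\mathcal N(0,1/\nu)$, with $\nu>0$, and sample each arm once. An arm with $n$ samples summing to $S$ has posterior
$$\mathcal N\Big(\frac{S}{n+\nu},\frac1{n+\nu}\Big).$$
Thompson Sampling draws once from each posterior and selects the arm with the larger draw. It is symmetric, satisfies Exploit and IIO, and uses the correct likelihood. It lacks only shift invariance.

**Theorem 4.** *For every $\Delta>0$ and $\varepsilon>0$, there are $\nu$, $T$ and means with $\mu_1-\mu_2=\Delta$ such that, under Thompson Sampling,*
$$\mathbb E\big[\overline X^{(1)}_T-\overline X^{(2)}_T\big]\ \le\ \Delta-\frac1{\sqrt{8\pi}}+\varepsilon.$$

Thus any effect smaller than $0.199$ standard deviations can be reversed. The false effect can also be arbitrarily many times larger than the true one.

*Intuition behind the proof.* We put both means far above the prior mean. The arm selected in round 3 then takes a large lead, and the other arm waits a long time for a second sample. The length of the wait is very sensitive to the leader's true mean.

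We choose $T$ so that the worse arm, when it trails, almost never returns. Its single sample is then nearly unbiased. The better arm, when it trails, faces a weaker leader and returns exactly when its first sample was above its mean. Its good luck is averaged away and its bad luck is kept. $\square$

**The other assumptions.** Gaussian noise and IIO cannot be dropped from Theorem 1(a) either. Part (a) below is a perturbation of the three-round Bernoulli example of Nie et al. (2018).

**Proposition 2.**

*(a) Let arm 2 be $\mathrm{Bernoulli}(3/4)$ and arm 1 be $\Delta+\mathrm{Bernoulli}(3/4)$, with $0<\Delta<3/64$. Under Greedy with $n_0=1$ and $T=3$, arm 2 has the larger expected sample mean.*

*(b) For three Gaussian arms of unit variance, there is a symmetric, shift invariant procedure satisfying Exploit, and an instance with $\mu_1>\mu_2$, such that $m_1<m_2$.*

## 5 DISCUSSION

For symmetric, shift invariant procedures on Gaussian data, the conditions that produce negative bias also limit its effect on comparisons. The expected order is correct, and with two arms at most half of the effect is lost. Using this guarantee requires no knowledge of the selection rule beyond the four properties.

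One case remains open. For $K\ge3$, a fixed instance and a finite horizon, we prove that the sign is preserved, but we do not prove the factor one half or any other positive factor.

The Thompson Sampling example uses a prior far below the true means and a very long horizon. It rules out an extension of Theorem 1 to that algorithm, but it does not show that reversals are common. It would be useful to know how far a prior can be from the truth before the order is at risk.

## A Proofs of the main results

Draw all samples in advance, so that the $i$-th sample of arm $k$ is $\mu_k+\xi^{(k)}_i$ with independent standard normal $\xi^{(k)}_i$. We call this array the *table*, with one column per arm. When the arm is clear we drop its label and write
$$\bar\xi_n=\frac1n\sum_{i\le n}\xi_i,\qquad Z_n=\sqrt n\,\bar\xi_n.$$

The event $\{N_k>n\}$ depends on column $k$ only through its first $n$ entries. Also $\bar\xi_{n+1}-\bar\xi_n=(\xi_{n+1}-\bar\xi_n)/(n+1)$. Summing these increments over $n<N_k$ and taking expectations gives
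$$m_k-\mu_k=-\sum_{n\ge1}\frac{\mathbb E\big[\bar\xi_n\,\mathbb I(N_k>n)\big]}{n+1}. \tag{2}$$
The $n$-th term is at most $1/(\sqrt n(n+1))$ in absolute value, and it vanishes if $N_k>n$ surely. Hence the bias is at most $2/\sqrt{n_0}$ in absolute value when $N_k\ge n_0$ surely.

**Lemma 1.** *Assume Exploit and IIO, and let $j\ne k$. Adding a positive constant to column $j$ does not increase $\Pr[N_k>n\mid\text{table}]$.*

*Proof.* Fix the table. By IIO, the law of the selected arm, given that it is not $j$, depends only on the lists of the other arms. Use this law to generate in advance a sequence of selections among those arms. Let $H_b$ be their history once they have $b$ samples in total. This sequence does not depend on column $j$.

Take independent uniform variables $U_{a,b}$ and start a walk at $(a,b)=(1,K-1)$. Evaluate $\pi_j$ at the first $a$ entries of column $j$ together with $H_b$. Increase $a$ by one if $U_{a,b}\le\pi_j$, and otherwise increase $b$ by one. Stop when $a+b=T$. This reproduces the law of the procedure.

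Run the walk for the original column and for the raised column, with the same $H$ and $U$. If the two walks are at the same point and the original walk increases $a$, then so does the raised walk, by Exploit. The raised walk therefore never has a smaller $a$, and it ends with no larger $b$. Since $N_k$ is the number of samples of arm $k$ in the final $H_b$, it is no larger either. $\square$

The next lemma is the source of the constant one half.

**Lemma 2.** *Let $N$ take values in $\{1,\dots,T\}$. For each $n<T$, suppose that $\xi_{n+1}$ is independent of $(\xi_1,\dots,\xi_n,\mathbb I(N>n))$, and that $q_n(z)=\Pr[N>n\mid Z_n=z]$ is nondecreasing. Then*
$$\sum_{n=1}^{T-1}\frac1{n+1}\int z_+\phi(z)\,dq_n(z)\ \le\ \frac12-\mathbb E\big[(Z_N)_+^2\big].$$

*Proof.* Fix $n$ and write $Z=Z_n$ and $Z'=Z_{n+1}$. The pair $(Z,Z')$ is exchangeable. So for any real $c$ and any nondecreasing $g$ with $g(Z)$ integrable,
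$$\mathbb E\big[(g(Z)-g(Z'))\,\mathbb I(Z>c)\big]=\tfrac12\,\mathbb E\big[(g(Z)-g(Z'))(\mathbb I(Z>c)-\mathbb I(Z'>c))\big]\ge0.$$

Let $h(c)=\mathbb E[(Z_+^2-(Z')_+^2)\,\mathbb I(Z>c)]$. The choice $g(z)=z_+^2$ gives $h(c)\ge0$. The function $g(z)=z_+^2-z^2$ is also nondecreasing, and it gives
$$h(c)\ge\mathbb E\big[(Z^2-Z'^2)\,\mathbb I(Z>c)\big]=\frac{\mathbb E[(Z^2-1)\,\mathbb I(Z>c)]}{n+1}=\frac{c\,\phi(c)}{n+1}.$$
Here we used $\mathbb E[Z'^2\mid Z]=(nZ^2+1)/(n+1)$. Together the two bounds give $h(c)\ge c_+\phi(c)/(n+1)$.

Given $Z$, the variable $Z'$ is independent of $\{N>n\}$. For almost every $z$ we have $q_n(z)=q_n(-\infty)+\int\mathbb I(z>c)\,dq_n(c)$. The constant term contributes nothing below, because $Z$ and $Z'$ have the same law. Thus
$$\mathbb E\big[\big((Z_n)_+^2-(Z_{n+1})_+^2\big)\,\mathbb I(N>n)\big]=\int h\,dq_n\ge\frac1{n+1}\int c_+\phi(c)\,dq_n(c).$$
Summed over $n$, the left side telescopes to $\mathbb E[(Z_1)_+^2]-\mathbb E[(Z_N)_+^2]$, and $\mathbb E[(Z_1)_+^2]=1/2$. $\square$

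*Proof of Proposition 1.* Fix $k$ and let $\mu_{-k}$ denote the other means. The first $n$ entries of column $k$ equal their average plus a residual vector. The residual is independent of the average, and its law does not involve $\mu_k$.

Define $p_n(x,\mu_{-k})$ by setting that average to $x$ and integrating $\Pr[N_k>n\mid\text{table}]$ over the residual and the other columns. This function has three properties.

- It is smooth in $\mu_{-k}$ with bounded derivatives, since it is a Gaussian convolution of a bounded function of finitely many variables.
- By Lemma 1, $\partial_jp_n\le0$ for all $j\ne k$.
- By shift invariance, $p_n(x,\mu_{-k})=p_n(0,\mu_{-k}-x\mathbf 1)$. Hence it is jointly smooth, and $\partial_xp_n=\sum_{j\ne k}(-\partial_jp_n)\ge0$.

Put $q_n(z)=p_n(\mu_k+z/\sqrt n,\mu_{-k})$, which is $\Pr[N_k>n\mid Z_n=z]$. Equation (2) becomes
$$m_k=\mu_k-\sum_{n=1}^{T-1}\frac1{(n+1)\sqrt n}\int z\,\phi(z)\,q_n(z)\,dz.$$
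So $m_k$ is smooth with bounded first derivatives. It satisfies $m_k(\mu+c\mathbf 1)=m_k(\mu)+c$, which gives the first claim in (1).

For $j\ne k$, differentiate under the integral and use $-\partial_jp_n\ge0$:
$$(\partial_jm_k)_+\le\sum_{n=1}^{T-1}\frac1{(n+1)\sqrt n}\int z_+\phi(z)\,(-\partial_jp_n)\big(\mu_k+z/\sqrt n,\mu_{-k}\big)\,dz.$$
Now sum over $j\ne k$. The last factors add up to $\partial_xp_n=\sqrt n\,q_n'(z)$. Lemma 2 with $N=N_k$ then gives the second claim.

The $T$ observed errors, listed in order of collection, are independent standard normals. Their sum $\sum_k\sqrt{N_k}\,Z^{(k)}$ is therefore $\mathcal N(0,T)$. By Cauchy–Schwarz and $\sum_kN_k=T$,
$$\Big(\sum_k\sqrt{N_k}\,Z^{(k)}\Big)_+^2\le T\sum_k\big(Z^{(k)}\big)_+^2.$$
Taking expectations gives the third claim. Finally, $e_k>0$ because the first $T$ errors in column $k$ are all positive with positive probability. $\square$

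*Proof of Theorem 1.* By (1), $\partial_im_i\ge\frac12+e_i$, and $\partial_jm_i\le\frac12-e_i$ for $j\ne i$. Therefore
$$s_{ij}:=\tfrac12(\partial_i-\partial_j)(m_i-m_j)\ \ge\ e_i+e_j\ >\ 0.$$

Let $\Delta=\mu_i-\mu_j\ge0$. Let $\mu^t$ be the vector $\mu$ with coordinates $i$ and $j$ replaced by $(\mu_i+\mu_j+t)/2$ and $(\mu_i+\mu_j-t)/2$. Symmetry gives $m_i(\mu^0)=m_j(\mu^0)$, so
$$m_i(\mu)-m_j(\mu)=\int_0^\Delta s_{ij}(\mu^t)\,dt.$$
This proves (a). When $K=2$ we have $e_1+e_2\ge1/2$, which proves (b).

For (c), let $D=\sum_k\partial_km_k$. By (1), $D\ge K/2+\sum_ke_k\ge(K+1)/2$. The derivatives $\partial_jm_k$ with $j\ne k$ sum to $K-D$. Hence at every $\mu$,
$$\binom K2^{-1}\sum_{i<j}s_{ij}=\frac{(K-1)D-(K-D)}{K(K-1)}=\frac{D-1}{K-1}\ge\frac12.$$
Let the means be independent normals with a common mean and variance $v$. By symmetry all $s_{ij}$ have the same expectation, which is therefore at least $1/2$. Gaussian integration by parts gives
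$$\mathbb E\big[(\mu_i-\mu_j)(m_i-m_j)\big]=2v\,\mathbb E[s_{ij}]\ge v.$$
The left side is the covariance in (c), and $\operatorname{Var}(\mu_i-\mu_j)=2v$. $\square$

## B Proofs for index rules

Let $W$ be a standard Brownian motion. Comparing covariances shows that, for each $n$,
$$\big(\sqrt n\,\bar\xi_i\big)_{i\ge n}\ \overset{d}{=}\ \big(W(n/i)\big)_{i\ge n}. \tag{3}$$
In particular, $\sup_i|\bar\xi_i|$ is integrable.

Consider an arm with warm-up $n_0$. For $n\ge n_0$ define
$$M_n=\min_{n_0\le i\le n}\big(\bar\xi_i+u(i)\big),\qquad M=\lim_{n\to\infty}M_n.$$
The limit $M$ is integrable because $u\ge0$. The variable $V_n=M_n-\bar\xi_n$ is a function of the residuals, so it is independent of $Z_n$. Writing $C_n(x)=\sqrt n\,(x-V_n)$, we have $\{M_n>x\}=\{Z_n>C_n(x)\}$. Define
$$\beta_{n_0}(x)=-\sum_{n\ge n_0}\frac{\mathbb E[\bar\xi_n\,\mathbb I(M_n>x)]}{n+1}=-\sum_{n\ge n_0}\frac{\mathbb E\,\phi(C_n(x))}{(n+1)\sqrt n}. \tag{4}$$
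This function is bounded and continuous.

Let $\tau_x$ be the first $n\ge n_0$ with $M_n\le x$, and set $\bar\xi_\infty=0$. The calculation behind (2) and dominated convergence give $\beta_{n_0}(x)=\mathbb E[\bar\xi_{\tau_x}]$.

**Lemma 3.** *Run an index rule from fixed initial sample sizes $n_1,\dots,n_K$. Define $M^{(j)}$ with warm-up $n_j$, and let $L_k=\max_{j\ne k}(\mu_j+M^{(j)})$. Then*
$$\lim_{T\to\infty}(m_k-\mu_k)=\mathbb E\,\beta_{n_k}(L_k-\mu_k).$$

*Proof.* Let $n\ge n_k$, and suppose first that $\mu_k+M^{(k)}_n>L_k$. Every other arm then has a sample size at which its index is below $\mu_k+M^{(k)}_n$. It cannot pass that size while $N_k\le n$. So $N_k>n$ for large $T$.

Suppose instead that $\mu_k+M^{(k)}_n<L_k$. At some sample size $i\le n$, the index of arm $k$ is then below every index of some other arm. So $N_k\le n$ for all $T$.

Equality has probability zero, since $M^{(k)}_n$ has a density and is independent of $L_k$. Apply dominated convergence in (2). $\square$

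*Proof of Theorem 2.* Write $\beta=\beta_{n_0}$. The $n$-th term of (4), including its sign, has derivative $\mathbb E[C_n\phi(C_n)]/(n+1)$ in $x$. For $R>n_0$, apply Lemma 2 to $N=\min(\tau_x,R)$. Here $q_n(z)=\Pr[C_n<z]$ for $n\ge n_0$, and $q_n=1$ for $n<n_0$. We obtain
$$\sum_{n=n_0}^{R-1}\frac{\mathbb E[C_n\phi(C_n)]}{n+1}\le\frac12-\mathbb E\big[(Z_R)_+^2\,\mathbb I(M_R>x)\big]\le\frac12\Pr[M_R\le x]\le\frac12\Pr[M\le x].$$
The middle inequality holds because $z_+^2$ and $\Pr[M_R>x\mid Z_R=z]$ are both nondecreasing in $z$, and so are nonnegatively correlated.

Let $G(x)=\mathbb E\max(x,M)$, so that $G(y)-G(x)=\int_x^y\Pr[M\le t]\,dt$. Integrating the last display in $x$ and letting $R\to\infty$ shows that $\beta-G/2$ is nonincreasing.

Since $\mu_i\ge\mu_j$, exchanging $M^{(i)}$ and $M^{(j)}$ shows that $L_j-\mu_j$ stochastically dominates $L_i-\mu_i$. Hence
$$\mathbb E\,\beta(L_j-\mu_j)-\mathbb E\,\beta(L_i-\mu_i)\le\tfrac12\big(\mathbb E\,G(L_j-\mu_j)-\mathbb E\,G(L_i-\mu_i)\big).$$
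For every $k$, independence of $M^{(k)}$ and $L_k$ gives
$$\mathbb E\,G(L_k-\mu_k)=\mathbb E\max_l\big(\mu_l+M^{(l)}\big)-\mu_k.$$
The right side of the preceding inequality is therefore $(\mu_i-\mu_j)/2$. Lemma 3 completes the proof. $\square$

*Proof of Theorem 3.* Here $u=0$. We first show that, for every real $x$,
$$\sqrt n\,\beta_n(x/\sqrt n)\ \longrightarrow\ B(x):=-\phi(x)+x\,\Phi(-|x|). \tag{5}$$

Traverse the grid $\{n/i:i\ge n\}$ downward from $1$. By (3), the left side of (5) is the expected value of $W$ at the first grid point where $W\le x$, with value $0$ if there is none. The mesh of the grid tends to zero. Apart from a null event there are three cases.

- If $W(1)\le x$, the value is $W(1)$.
- If $W(1)>x>\min_{[0,1]}W$, the value tends to $x$ by uniform continuity.
- If $\min_{[0,1]}W>x$, the value is $0$.

The first case contributes $-\phi(x)$. The second has probability $\Phi(-|x|)$, directly when $x\ge0$ and by reflection when $x<0$. Domination by $\max_{[0,1]}|W|$ proves (5).

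(a) Greedy starts from sample sizes $(n,r)$ or $(r,n)$, each with probability $1/2$ and independently of the table. As $r\to\infty$, the arm that starts with $r$ samples has vanishing bias, and its $M$ tends to $0$ almost surely. By Lemma 3,
$$\lim_{r\to\infty}\lim_{T\to\infty}(m_1-m_2)=\Delta+\tfrac12\beta_n(-\Delta)-\tfrac12\beta_n(\Delta).$$
By (5), the ratio to $\Delta$ tends to $1+(B(-\delta)-B(\delta))/(2\delta)=\Phi(\delta)$.

(b) The law of large numbers gives $M\le0$, and (3) gives $\Pr[M>-\varepsilon]>0$ for every $\varepsilon>0$. So $L_1$ and $L_2$ tend to $0$ in probability as $K\to\infty$. By Lemma 3,
$$\lim_{K\to\infty}\lim_{T\to\infty}(m_1-m_2)=\Delta+\beta_n(0)-\beta_n(\Delta).$$
By (5), the ratio to $\Delta$ tends to $1+(B(0)-B(\delta))/\delta$, which is the stated value.

These two examples prove sharpness in Theorem 1(b) and Theorem 2. For Theorem 1(c), use the procedure in (a) with normal means such that $\delta=\sqrt n(\mu_1-\mu_2)\sim\mathcal N(0,v)$. Both biases are at most $2/\sqrt n$ in absolute value. By symmetry and dominated convergence, the ratio of covariance to variance tends to $\mathbb E[\delta^2\Phi(|\delta|)]/v$. This tends to $1/2$ as $v\downarrow0$. $\square$

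## C Proofs of the reversals

*Proof of Theorem 4.* Fix $\nu$ and $\Delta$. For a large number $H$, set
$$\mu_1=H+\Delta,\qquad \mu_2=H,\qquad \rho=H-\frac{H+\Delta}{1+\nu},\qquad T=\big\lceil e^{(1+\nu)\rho^2/2}\big\rceil.$$
Then $\log T=\nu^2H^2/(2(1+\nu))+O(H)$.

Let $w$ be the arm selected in round 3 and $\ell$ the other arm. Write $\zeta_1,\zeta_2$ for the standard normal variables that generate the posterior draws in that round. Then $\ell=1$ exactly when
$$\xi^{(1)}_1+\Delta<\xi^{(2)}_1+\sqrt{1+\nu}\,(\zeta_2-\zeta_1). \tag{6}$$
This event does not depend on $H$.

Condition on $\zeta_1,\zeta_2$ and on all the errors $\xi$, and let $H\to\infty$. Implicit constants may depend on the conditioned values. Almost surely $\bar\xi^{(k)}_n\to0$. The posterior mean of arm $k$ after $n$ samples is
$$a_k(n)=\frac{n\,(\mu_k+\bar\xi^{(k)}_n)}{n+\nu}=\frac{nH}{n+\nu}+O(1),$$
uniformly in $n$.

*Step 1: an arm with two samples receives many more.* Suppose an arm has $n\ge2$ samples, with $n$ fixed. Whatever the other arm's sample size, its draw is at most $H+O(1)$ with probability at least $1/2$. In each round, the first arm is therefore selected with probability at least
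$$\frac12\,\Phi\Big(-\frac{\nu H}{\sqrt{n+\nu}}-O(1)\Big)=\exp\Big(-\frac{\nu^2H^2}{2(n+\nu)}-O(H)\Big).$$
Fix $\gamma$ with $\frac{1+\nu}{2+\nu}<\gamma<1$. For large $H$ this probability exceeds $T^{-\gamma}$. The expected time to go from two samples to any fixed number is thus $o(T)$.

Consequently, for each fixed $n$, the probability that an arm has two samples by round $T/2$ but at most $n$ by round $T$ tends to zero. In particular, $N_w\to\infty$ in probability.

*Step 2: whether the trailing arm returns.* Put $c_1=0$ and $c_2=(2+\nu)\Delta$. Direct substitution gives
$$\mu_w-a_\ell(1)=\rho+\frac{c_\ell-\xi^{(\ell)}_1}{1+\nu}.$$
While $\ell$ has one sample and $w$ has $n\ge2$, arm $\ell$ is selected with probability $\Phi(-d_n)$, where
$$d_n=\frac{a_w(n)-a_\ell(1)}{\sqrt{(1+\nu)^{-1}+(n+\nu)^{-1}}}.$$

For $2\le n<H^2$ and large $H$, we have $d_n\ge\kappa H$ for a constant $\kappa>0$. These selection probabilities therefore sum to $o(1)$.

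For $n\ge H^2$, uniformly, $a_w(n)=\mu_w+o(1)$ and the denominator is $(1+\nu)^{-1/2}(1+O(H^{-2}))$. Hence
$$d_n=\sqrt{2\log T}+\frac{c_\ell-\xi^{(\ell)}_1}{\sqrt{1+\nu}}+o(1).$$
The quantity $T\,\Phi(-\sqrt{2\log T}-\eta)$ tends to $0$ for fixed $\eta>0$, and to $\infty$ for fixed $\eta<0$. There are thus two cases.

- If $\xi^{(\ell)}_1<c_\ell$, then $N_\ell=1$ with probability tending to one.
- If $\xi^{(\ell)}_1>c_\ell$, then arm $\ell$ gets a second sample by round $T/2$ with probability tending to one. By Step 1, $N_\ell\to\infty$ in probability.

*Step 3: the limiting biases.* We have shown that
$$\overline X^{(k)}_T-\mu_k\ \longrightarrow\ \xi^{(k)}_1\,\mathbb I\big(\ell=k,\ \xi^{(k)}_1<c_k\big)$$
in probability. The left side is dominated by the integrable variable $\sup_n|\bar\xi^{(k)}_n|$, so the expectations converge. With $s=\sqrt{3+2\nu}$, equation (6) gives
$$\lim_{H\to\infty}(m_1-m_2)=\Delta+\int_{-\infty}^0z\,\phi(z)\,\Phi\Big(\frac{-\Delta-z}{s}\Big)dz-\int_{-\infty}^{(2+\nu)\Delta}z\,\phi(z)\,\Phi\Big(\frac{\Delta-z}{s}\Big)dz.$$
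As $\nu\to\infty$, the first integral tends to $-\phi(0)/2=-1/\sqrt{8\pi}$ and the second tends to $0$. Choose $\nu$ large, and then $H$ large. $\square$

*Proof of Proposition 2.* (a) Formula (2) does not need normality. With $T=3$, it says that an arm's bias is $-\frac12$ times the covariance between its first sample and the indicator that it is selected in round 3.

Let $Y_1,Y_2$ be the first Bernoulli values of the two arms, and let $p=3/4$. Arm 2 is selected exactly when $Y_1=0$ and $Y_2=1$. The biases of arms 1 and 2 are therefore
$$-\tfrac12p^2(1-p)=-\tfrac9{128}\qquad\text{and}\qquad-\tfrac12p(1-p)^2=-\tfrac3{128}.$$
The expected difference of the sample means is $\Delta-3/64<0$.

(b) Fix $r\ge3$ and a threshold $\theta$, and let $T=3r+3$. After one sample from each arm, proceed as follows.

1. Pick an arm $b$ uniformly and sample it until it has $2r$ samples.
2. Pick one of the other two arms, $a$, uniformly and sample it until it has $r$ samples. Call the third arm $\ell$.
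3. In round $T-1$, select $a$ if its mean exceeds that of $b$ by more than $\theta$. Otherwise select $b$.
4. In round $T$, select $a$ if it has $r+1$ samples. Otherwise select whichever of $a$ and $\ell$ has the larger mean.

The stage and the roles can be read from the sample sizes, so this is a rule of the form $\pi_k(\Lambda)$. At sample sizes that cannot occur, let it choose uniformly. The rule is symmetric and shift invariant. Each arm's selection probability is nondecreasing in its own mean, so Exploit holds.

Take $\mu=(\Delta,0,-3)$ with $\Delta=0.02$, and $\theta=3.01$. Let $r\to\infty$. With probability tending to one, step 3 selects $a$ exactly when $(a,b)=(1,3)$.

Given the roles, the biases of arms $a$ and $b$ tend to zero. By (2), the bias of arm $\ell$ tends to $0$ if $(a,b)=(1,3)$, and to $-\frac12\phi(\mu_a-\mu_\ell)$ otherwise. Each of the six role assignments has probability $1/6$, so
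$$m_1-m_2\ \longrightarrow\ \Delta-\frac{\phi(\Delta)+\phi(3+\Delta)-\phi(3)}{12}\ <\ 0.02-\frac{0.39}{12}\ <\ 0.$$
Any sufficiently large $r$ gives the required procedure. $\square$
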